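\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{On the Stability of Multi-Equilibrium Switched DAEs:\\ A Dimension-Dependent Average Dwell-Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power systems that supply AI data centers can be modeled by switched affine differential-algebraic equations (DAEs) with mode-dependent equilibria. For stable modes of index at most one, Shenoy \emph{et al.} proved practical stability when the average dwell time exceeds $\lambda^{-1}\ln(\kappa\ell^2)$. Here $\lambda$ and $\kappa$ are the decay rate and the condition number given by the Lyapunov matrices, and $\ell$ bounds the consistency projectors. Under the same hypotheses, we obtain a scalar condition that also involves the chatter bound $N_0$ and the number $d$ of differential variables. Whenever $\kappa>1$, it lowers the threshold and improves the $\mathcal{KL}$ estimate. For $N_0=1$ the new threshold is bounded independently of $\kappa$. For $d\ge2$ and integer $N_0$, it is the best threshold that these constants can guarantee, up to a factor that is less than $13$ and is $1+O(d^{-1/3})$, uniformly in all other parameters. For the linear transmission model of Shenoy \emph{et al.}, we also give a network-independent ultimate bound on the bus frequency errors under arbitrary load switching.
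\end{abstract}

\begin{IEEEkeywords}
Switched systems, differential-algebraic equations, average dwell time, practical stability, data centers.
\end{IEEEkeywords}

\section{Introduction}
The power demand of an AI data center jumps whenever its processors enter a new computational phase. Each jump moves both the equilibrium and the algebraic constraints of the surrounding grid. Shenoy \emph{et al.}~\cite{shenoy} describe this behavior by switched affine DAEs. Their Theorem~1 bounds the distance to the active equilibrium by a decaying term plus a residual, provided the average dwell time (ADT) satisfies
\begin{equation}\label{eq:old}
\lambda\tau_d>\ln\ell^2+\ln\kappa .
\end{equation}
The constants are defined in Section~\ref{sec:prelim}. As the Lyapunov matrices become ill-conditioned, $\kappa$ grows and \eqref{eq:old} requires arbitrarily slow switching, even if the decay rate $\lambda$ stays fixed.

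Condition \eqref{eq:old} descends from the multiple Lyapunov function test of Hespanha and Morse~\cite{hm}. Related tests exist for switched DAEs~\cite{lt} and for systems with several equilibria~\cite{vp}. The Lyapunov functions can be optimized numerically~\cite{ht}, and a converse theorem identifies the stability property that they certify~\cite{drt}. These ADT thresholds do not depend on the chatter bound $N_0$. For $N_0=1$, finer conditions use the flow of every mode~\cite{gc,wirth,dej}, and some of them are exact for the linear part of a given system. They do not, however, give a threshold in terms of the constants in \eqref{eq:old}. To our knowledge, the best threshold that those constants guarantee in a given dimension has not been determined.

This paper addresses that question. The main observation is that a dissipative system with $d$ states cannot store its energy for a long time and then release it in an arbitrarily short pulse. A long flow interval therefore limits the growth of the Lyapunov function at the next switch. Our contributions are as follows.
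\begin{enumerate}
\item Under the hypotheses of \cite[Thm.~1]{shenoy}, with at most $d$ differential variables, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\lambda\tau_d>\ln\ell^2+\Big(1-\frac1{N_0}\Big)\ln\kappa
+\frac1{N_0}\ln\Big(1+d\,\frac{1-e^{-(\kappa-1)\lambda N_0\tau_d/d}}{\lambda N_0\tau_d}\Big).
\end{equation}
For $\kappa>1$, this condition is strictly weaker, the decay rate is strictly larger, and any nonzero residual is strictly smaller (Theorem~\ref{thm:main}).
\item For $d\ge2$ and integer $N_0$, we show that \eqref{eq:new} gives the worst-case threshold over all systems with these constants, up to a factor less than $13$ that tends to one as $d\to\infty$ (Theorem~\ref{thm:opt}). For $N_0=1$ and fixed $\ell$, the supremum of the worst-case threshold over $\kappa$ is $\lambda^{-1}(\ln(\ell^2d)-\ln\ln d+o(1))$, whereas the threshold in \eqref{eq:old} is unbounded.
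\item For the linear transmission model of \cite{shenoy}, we give an ultimate bound on every bus frequency error that uses only load ranges, inertias, and damping coefficients. It needs no dwell time and is attained in an example (Theorem~\ref{thm:grid}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the hybrid model, and Section~\ref{sec:grid} the transmission system. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\preceq$ for the semidefinite order, $\one$ for the vector of ones, and $[s]_+:=\max\{s,0\}$. We set $J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Hybrid solutions are indexed by the time $t$ and the number of jumps $j$, as in~\cite{gst}.

\subsection{Switched Affine DAEs as Hybrid Systems}
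Let $\mathcal Q$ be a finite set of modes, and consider
\begin{equation}\label{eq:dae}
E_q\dot\xi=A_q\xi+b_q,\qquad \xi\in\R^n,\quad q\in\mathcal Q .
\end{equation}
\begin{assump}\label{as:reg}
Each $A_q$ is invertible, and each pair $(E_q,A_q)$ is regular with index at most one.
\end{assump}
Then $\R^n=X_q\oplus\ker E_q$, where $X_q:=\{x:A_qx\in\operatorname{range}E_q\}$. Let $L_q$ be the projector onto $X_q$ along $\ker E_q$, and define $F_q:X_q\to X_q$ by $E_qF_qx=A_qx$. Throughout, $d\geq1$ is an integer with $\dim X_q\le d$ for all $q$.

Mode $q$ has the equilibrium $\xi_q^*=-A_q^{-1}b_q$. Put $\Delta_{q,r}:=L_r(\xi^*_q-\xi^*_r)$. Given $\tau_d>0$ and a real number $N_0\ge1$, the error $z=\xi-\xi_q^*\in X_q$ obeys the hybrid system of \cite[Sec.~IV]{shenoy}:
\begin{subequations}\label{eq:hs}
\begin{align}
&\dot z=F_qz,\quad \dot q=0,\quad \dot\tau\in[0,1/\tau_d], &&\tau\in[0,N_0],\\
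&z^+=L_rz+\Delta_{q,r},\quad q^+=r\in\mathcal Q\setminus\{q\},\quad \tau^+=\tau-1, &&\tau\in[1,N_0].
\end{align}
\end{subequations}
The timer $\tau$ allows at most $N_0+s/\tau_d$ switches in any interval of length $s$. For a quadratic form $V_q(x)=x^\top P_qx$ with $P_q$ symmetric, we write $\dot V_q(x):=2x^\top P_qF_qx$.

\begin{assump}\label{as:lyap}
There are quadratic forms $V_q$ and constants $\underline p,\overline p,\lambda>0$ and $\ell\ge1$ such that, for all $q$ and all $x\in X_q$,
\begin{gather}
\underline p|x|^2\le V_q(x)\le\overline p|x|^2,\label{eq:sand}\\
\dot V_q(x)\le-\lambda\overline p|x|^2,\qquad |L_q|\le\ell .\notag
\end{gather}
\end{assump}
This is the Lyapunov hypothesis of \cite{shenoy}, where $\lambda\overline p$ is the least eigenvalue of the dissipation matrices on the spaces $X_q$. Set
\[
\kappa:=\overline p/\underline p,\qquad \alpha:=\max_{q\ne r}V_r(\Delta_{q,r}).
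\]
Let $\gamma=\kappa\ell^2$. Theorem~1 of \cite{shenoy} states that, if $\ln\gamma<\mu<\lambda\tau_d$ and $0<\theta<e^\mu/\gamma-1$, then all solutions of \eqref{eq:hs} satisfy
\begin{equation}\label{eq:KL}
|z(t,j)|\le\sqrt{\kappa e^{\mu N_0}}\;e^{-\eta(t+j)/2}\,|z(0,0)|+\nu
\end{equation}
with $\eta$ and $\nu$ equal to
\[
\eta_0:=\min\Big\{\lambda-\frac{\mu}{\tau_d},\ \mu-\ln\big((1+\theta)\gamma\big)\Big\},\qquad
\nu_0:=\Big(\frac{e^{\mu N_0}(1+1/\theta)\,\alpha}{\underline p\,(e^\mu-(1+\theta)\gamma)}\Big)^{1/2}.
\]

\section{Transmission System with Switching Datacenter Loads}\label{sec:grid}
We recall the model of \cite[Sec.~III]{shenoy} in compact form. Let $B$ be the susceptance Laplacian of a connected network. The subscript $g$ marks the nonempty set of synchronous generators and grid-forming inverters. The subscript $a$ marks the other buses, which include the nonempty set $\mathcal L_{dc}$ of data centers. With the frequency-divider matrix $\widehat H:=-B_{aa}^{-1}B_{ag}$, the equations are
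\begin{equation}\label{eq:grid}
\begin{aligned}
\dot\delta&=\omega,\\
M\dot\omega&=-D\omega+Sp_m-B_{gg}\delta-B_{ga}\delta_a+p_g^0,\\
T_G\dot p_m&=-p_m-R^{-1}S^\top\omega+p_m^0,\\
0&=-K\omega_a-B_{ag}\delta-B_{aa}\delta_a-\textstyle\sum_{k\in\mathcal L_{dc}}e_k\,p_{dc,k}^q+p_a^0,\\
0&=\omega_a-\widehat H\omega .
\end{aligned}
\end{equation}
The matrices $M,D,T_G,R$ are diagonal and positive definite, and $K$ is diagonal and nonnegative. The matrix $S$ selects the synchronous generators, $e_k$ is the canonical vector of bus $k$, and $p^0_g,p^0_m,p^0_a$ are constant. Angles are taken modulo a common shift. Only the demands $p^q_{dc,k}$ depend on the mode, and $(\delta,\omega,p_m)$ is continuous at switches.

The frequency at bus $i$ is $\omega_i=\chi_i^\top\omega$, where $\chi_i^\top$ is a row of the identity or of $\widehat H$. Each $\chi_i$ has nonnegative entries that sum to one, because $B_{aa}^{-1}$ and $-B_{ag}$ are entrywise nonnegative and $B\one=0$. At the equilibrium of mode $q$, all buses have the same frequency $\omega_q^*$.

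\section{Stability Analysis under Average Dwell-Time Switching}\label{sec:results}
\subsection{A Dimension-Dependent Bound for Practical Stability}
We work with a more flexible form of Assumption~\ref{as:lyap}, in which part of the growth at a switch is charged to additional dissipation.

\begin{assump}\label{as:gen}
There are quadratic forms $V_q$ satisfying \eqref{eq:sand}, quadratic forms $W_q$, and constants $\lambda,\gamma_0>0$ and $w,\gamma_1\ge0$ such that, for all $q$, $r\neq q$, and $x\in X_q$,
\[
\dot V_q(x)\le-\lambda V_q(x)-W_q(x),\qquad 0\le W_q(x)\le wV_q(x),\qquad V_r(L_rx)\le\gamma_0V_q(x)+\gamma_1W_q(x).
\]
\end{assump}
Under Assumption~\ref{as:lyap} we have $V_r(L_rx)\le\ell^2\overline p|x|^2$. Hence Assumption~\ref{as:gen} holds with the same $V_q$ and $\lambda$, and with
\begin{equation}\label{eq:conv}
W_q(x)=\lambda\big(\overline p|x|^2-V_q(x)\big),\qquad w=\lambda(\kappa-1),\qquad\gamma_0=\ell^2,\qquad\gamma_1=\ell^2/\lambda .
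\end{equation}
In general, put $\gamma:=\gamma_0+\gamma_1w$, which equals $\kappa\ell^2$ in the case \eqref{eq:conv}. Define
\[
\varphi(s):=\frac ds\big(1-e^{-ws/d}\big),\qquad
\Gamma(s):=\gamma_0+\gamma_1\varphi(s),\qquad
\Lambda:=\lambda+\frac1{N_0\tau_d}\ln\frac{\gamma}{\Gamma(N_0\tau_d)},
\]
with $\varphi(0):=w$. The function $\Gamma$ is nonincreasing and $\Gamma(0)=\gamma$. Thus $\Lambda\ge\lambda$, with strict inequality if $\gamma_1w>0$. Our first main result, proved in Appendix~\ref{app:main}, shows that $\Lambda$ can replace $\lambda$ in the ADT condition.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:gen} hold, and suppose that $\Lambda\tau_d>\ln\gamma$, that is,
\begin{equation}\label{eq:cond}
\gamma^{N_0-1}\,\Gamma(N_0\tau_d)<e^{\lambda N_0\tau_d}.
\end{equation}
Then, for each $\mu$ with $[\ln\gamma]_+<\mu<\Lambda\tau_d$, all solutions of \eqref{eq:hs} satisfy \eqref{eq:KL} with
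\[
\eta=\min\Big\{\lambda,\ \Lambda-\frac\mu{\tau_d},\ \mu-\ln\gamma\Big\},\qquad
\nu=\sqrt{\frac{\alpha}{\underline p}}\,\sum_{k=0}^\infty\gamma^{k/2}e^{-\Lambda\tau_d[k+1-N_0]_+/2}<\infty .
\]
Under Assumption~\ref{as:lyap} with the choice \eqref{eq:conv}, condition \eqref{eq:cond} is \eqref{eq:new}. If moreover $\kappa>1$, then every choice of $(\tau_d,\mu,\theta)$ allowed in \cite[Thm.~1]{shenoy} is covered, with $\eta>\eta_0$ and, when $\alpha>0$, with $\nu<\nu_0$.
\end{thm}

\begin{rem}
Condition \eqref{eq:cond} tests a single pattern, namely a burst of $N_0$ switches followed by a pause of length $N_0\tau_d$. The switch that ends the pause costs the factor $\Gamma(N_0\tau_d)$ instead of $\gamma$. For fixed scalars, Assumption~\ref{as:gen} consists of linear matrix inequalities without matrix exponentials. The choice $w=0$ recovers the classical condition $\lambda\tau_d>\ln\gamma$ of \cite{hm}.
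\end{rem}

\subsection{Optimality of the Threshold}
Fix $d,\lambda,\kappa,\ell$, and $N_0$. Let $\mathcal C$ be the class of all systems \eqref{eq:dae}, with any $n$ and any finite $\mathcal Q$, that satisfy Assumptions~\ref{as:reg} and~\ref{as:lyap} with these constants. The best threshold that the constants can guarantee is
\[
\tau^*:=\inf\{\tau_d>0:\ \text{all solutions of \eqref{eq:hs} are bounded, for every system in }\mathcal C\}.
\]
The right side of \eqref{eq:new} is nonnegative and nonincreasing in $\tau_d$, and it extends continuously to $\tau_d=0$. Hence the two sides are equal at a unique $\tau^\sharp\ge0$, and \eqref{eq:new} reads $\tau_d>\tau^\sharp$. Put
\[
\vartheta_d:=\max\Big\{\frac18,\ 1-4d^{-1/3}\Big\},\qquad c_d:=\frac{\vartheta_d}{1+d^{-1}\ln(1+d)} .
\]
Then $c_d>1/13$ for $d\ge2$, and $c_d=1-O(d^{-1/3})$. Our second main result is also proved in Appendix~\ref{app:main}.

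\begin{thm}\label{thm:opt}
Let $d\ge2$ and $N_0\ge1$ be integers, and let $\lambda>0$ and $\kappa,\ell\ge1$.
\begin{enumerate}[(a)]
\item We have $c_d\,\tau^\sharp\le\tau^*\le\tau^\sharp$.
\item We have $\lambda\tau^*\ge\ln\ell^2+(1-1/N_0)\ln\kappa\ge\lambda\tau^\sharp-N_0^{-1}\ln(1+d)$.
\item If $N_0=1$ and $\ell$ is fixed, then $\sup_{\kappa\ge1}\lambda\tau^*=\ln(\ell^2d)-\ln\ln d+o(1)$ as $d\to\infty$.
\end{enumerate}
\end{thm}

\begin{rem}
In any fixed dimension $d\ge2$, parts (a) and (b) show that the true coefficient of $\ln\kappa$ is $1-1/N_0$. Thus \eqref{eq:old} is conservative by an unbounded factor for $N_0=1$. For integer $N_0\ge2$, it is conservative by a factor that tends to $N_0/(N_0-1)$ as $\kappa\to\infty$ and never exceeds that value. These are worst-case statements over $\mathcal C$, and an individual system may tolerate faster switching. We do not claim that the residual $\nu$ is optimal.
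\end{rem}

The next example shows that a better choice of Lyapunov functions in the classical test cannot reproduce Theorem~\ref{thm:main}.

\begin{ex}\label{ex:planar}
Let $E_q=I_2$, and let the vectors $b_q$ be arbitrary. For $\Omega>0$, take
\[
P_1=\operatorname{diag}(1,\kappa^{-1}),\quad P_2=\operatorname{diag}(\kappa^{-1},1),\quad P_3=I,\qquad
A_q=P_q^{-1}\big(\Omega J-\tfrac12I\big)\ \ (q=1,2),\quad A_3=-\tfrac12I .
\]
Then $A_q^\top P_q+P_qA_q=-I$, so $d=2$ and $\lambda=\ell=1$. For $\kappa=10^6$, condition \eqref{eq:old} requires $\tau_d>13.81$. Condition \eqref{eq:new} holds for $\tau_d\ge6.98$ if $N_0=2$, and for $\tau_d\ge1.07$ if $N_0=1$. The last value works for all $\kappa$ and $\Omega$.

Let $\varepsilon=\pi/(2\Omega\sqrt\kappa)$ and $Z_q=\kappa^{-1/2}P_q^{-1}J$ for $q=1,2$. Since $Z_q^2=-I$,
\begin{equation}\label{eq:rot}
e^{A_q\varepsilon}\to e^{\pi Z_q/2}=Z_q\quad\text{as }\Omega\to\infty,\qquad |Z_q|=\sqrt\kappa,\qquad Z_2Z_1=-\operatorname{diag}(\kappa,\kappa^{-1}).
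\end{equation}
The spectral radius $\rho$ of $e^{A_2\varepsilon}e^{A_1\varepsilon}$ therefore tends to $\kappa$. Consider the periodic signal that repeats the pair of modes $(1,2)$ a total of $k$ times, with dwell times $\varepsilon$, and then stays in mode $3$ for the time $(2k+1)\tau_d$. It is allowed when $N_0=2k+1$. Its monodromy matrix has spectral radius $\rho^ke^{-(2k+1)\tau_d/2}$, which exceeds one for large $k$ if $\tau_d<\ln\rho$. So every threshold that is valid for all $N_0$, including those of \cite{hm,ht,drt}, is at least $\ln\rho$, which tends to $\ln\kappa$.
\end{ex}

\subsection{Application to Transmission Systems with AI Data Centers}
For the model \eqref{eq:grid}, the projector $L_q$ is not orthogonal, because $X_q$ contains vectors whose algebraic coordinates are nonzero. Hence $\ell>1$, and \eqref{eq:old} always imposes a positive dwell time. The following result, proved in Appendix~\ref{app:grid}, imposes none. Define
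\[
\varrho:=\min_j\frac{D_j}{M_j},\qquad M_{\min}:=\min_jM_j,\qquad a_i:=\big(\chi_i^\top M^{-1}\chi_i\big)^{1/2},\qquad
\Delta p_k:=\max_qp^q_{dc,k}-\min_qp^q_{dc,k}.
\]

\begin{thm}\label{thm:grid}
Consider the model \eqref{eq:grid}.
\begin{enumerate}[(a)]
\item Assumptions~\ref{as:reg} and~\ref{as:gen} hold with $w=0$ and $\gamma=1$. Thus Theorem~\ref{thm:main} applies for every $\tau_d>0$. For integer $N_0$ it gives $\nu=\sqrt{\alpha/\underline p}\,\big(N_0+(e^{\lambda\tau_d/2}-1)^{-1}\big)$.
\item For every piecewise constant switching signal, every solution, and every bus $i$,
\begin{equation}\label{eq:freq}
\limsup_{t\to\infty}\,\max_{q\in\mathcal Q}|\omega_i(t)-\omega_q^*|\le\frac{a_i}{\varrho}\sum_{k\in\mathcal L_{dc}}a_k\Delta p_k\le\frac1{\varrho M_{\min}}\sum_{k\in\mathcal L_{dc}}\Delta p_k .
\end{equation}
If the solution starts at the equilibrium of a mode, the bounds hold at every $t\ge0$.
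\item For one grid-forming inverter that feeds one data center with $K=0$, some signal gives equality throughout \eqref{eq:freq}, even if $q$ is restricted to the active mode.
\end{enumerate}
\end{thm}

\begin{rem}
Part (a) is elementary once the common system matrix is known to be stable, and the main content is part (b). The last bound in \eqref{eq:freq} does not involve the topology, the susceptances, the number of buses, or the governors. It holds along every switching signal, so it also covers the sample paths of random inference workloads. Earlier network-independent results treat $\mathcal H_2$ and $\mathcal H_\infty$ norms for identical machines~\cite{pirani} and the step response of the system frequency for proportional machines~\cite{pm}. Peak bounds for a given network are computed in~\cite{lee}.
\end{rem}

\section{Conclusion}\label{sec:concl}
We improved the ADT threshold, the decay rate, and the residual of \cite[Thm.~1]{shenoy} under unchanged hypotheses, by using the dimension and the chatter bound. For integer chatter bounds, the new threshold is worst-case optimal up to a constant factor in every dimension $d\ge2$, and this factor tends to one as $d$ grows. For the linear transmission model, we obtained an attained, network-independent bound on the frequency errors. The exact value of $\tau^*$ in a fixed dimension, optimality for noninteger $N_0$, and nonlinear power flow are left for future work.

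\appendices
\section{Auxiliary Lemmas}
The first lemma is the key estimate. Its factor $d/s$ and the trace argument are related to the Nikolskii-type inequality of Borwein and Erd\'elyi for shift-invariant spaces~\cite{be}. The factor $1-e^{-ws/d}$ was suggested by the Bode--Fano limit on broadband matching~\cite{fano}. The proof uses neither result.

\begin{lem}\label{lem:key}
Under Assumptions~\ref{as:reg} and~\ref{as:gen}, $W_q(e^{F_qs}x)\le e^{-\lambda s}\varphi(s)V_q(x)$ for all $x\in X_q$ and $s\ge0$.
\end{lem}
\begin{proof}
The case $s=0$ is part of Assumption~\ref{as:gen}. Choose coordinates on $X_q$ in which $V_q(x)=|x|^2$, and write $W_q(x)=x^\top Wx$. The matrix $N:=F_q+\frac\lambda2I$ satisfies $N+N^\top\preceq-W$, so $U(s):=e^{Ns}$ is a contraction.

Fix a unit vector $u$ and let $c:=W^{1/2}u$. Then $cc^\top\preceq W$ and $|c|^2\le w$. Define
\[
G(s):=\int_0^sU(t)^\top cc^\top U(t)\,dt .
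\]
The derivative of $U^\top U+G$ is $U^\top(N+N^\top+cc^\top)U\preceq0$. Hence $I-G\succeq U^\top U\succ0$, and so $U(I-G)^{-1}U^\top\preceq I$. It follows that
\[
-\frac{\mathrm d}{\mathrm ds}\ln\det(I-G)=c^\top U(I-G)^{-1}U^\top c\le w ,
\]
which gives $\det(I-G(s))\ge e^{-ws}$. Apply the arithmetic--geometric mean inequality to the eigenvalues of $I-G(s)$, together with $d-\dim X_q$ ones. The result is $\operatorname{tr}G(s)\le d(1-e^{-ws/d})$.

For $t\le s$ we have $|U(s)^\top c|=|U(s-t)^\top U(t)^\top c|\le|U(t)^\top c|$. Therefore
\[
s\,|U(s)^\top c|^2\le\int_0^s|U(t)^\top c|^2dt=\operatorname{tr}G(s)\le s\,\varphi(s).
\]
Since $u$ was arbitrary, $|W^{1/2}U(s)|^2\le\varphi(s)$. The claim follows from $e^{F_qs}=e^{-\lambda s/2}U(s)$.
\end{proof}

In the next two lemmas, $d\ge2$, $\lambda=1$, and $w=\kappa-1$. We call $F\in\R^{d\times d}$ \emph{admissible} if $F^\top P+PF\preceq-I$ for some symmetric $P$ with $\kappa^{-1}I\preceq P\preceq I$.

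\begin{lem}\label{lem:pulse}
For every $s>0$ there is an admissible $F$ with $|e^{Fs}|^2\ge e^{-s}\big(1+[\vartheta_d-s/d]_+\,\varphi(s)\big)$.
\end{lem}
\begin{proof}
If $w=0$ or $s/d\ge\vartheta_d$, take $F=-\frac12I$. Otherwise, fix an integer $m\in[1,d-1]$ and a number $Y>0$, both chosen below. Put
\[
\Theta:=\frac{s}{1-m/d},\qquad y:=\min\{ws/d,\,Y\},\qquad a:=\frac{y}{2\Theta}.
\]

\emph{The matrix.} Let $\mathcal X$ be the space of real functions in the complex span of
\[
t\mapsto\exp\big(-at+\mathrm i\pi(2k-d-1)t/\Theta\big),\qquad k=1,\dots,d .
\]
The exponents are distinct and closed under conjugation, so $\dim\mathcal X=d$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(0,\infty)$. Differentiation $\mathcal D$ maps $\mathcal X$ to itself, has trace $-ad$, and satisfies $-2\langle\mathcal Df,f\rangle=f(0)^2$. The nonnegative form $f(0)^2$ thus has trace $2ad=yd/\Theta\le w$, and so $f(0)^2\le w\|f\|^2$.

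Identify $\mathcal X$ with $\R^d$ in such a way that $|f|^2=\|f\|^2+f(0)^2$. Let $V(f):=\|f\|^2$ and $F:=\mathcal D-\frac12I$. Then $\kappa^{-1}|f|^2\le V(f)\le|f|^2$ and $\dot V(f)=-|f|^2$, so $F$ is admissible. Moreover,
\begin{equation}\label{eq:shift}
|e^{Fs}f|^2=e^{-s}\big(\|f(\cdot+s)\|^2+f(s)^2\big).
\end{equation}

\emph{The initial state.} Take the damped Dirichlet kernel
\[
f(t):=e^{-at}\,\frac{\sin(\pi du)}{\sin(\pi u)},\qquad u=\frac{s-t}{\Theta}.
\]
It belongs to $\mathcal X$ and satisfies $f(0)=0$, $f(s)=de^{-as}$, and $f(t+\Theta)^2=e^{-y}f(t)^2$. In particular, $|f|=\|f\|$. Since $s<\Theta$,
\begin{equation}\label{eq:tail}
\frac{\|f(\cdot+s)\|^2}{\|f\|^2}\ge e^{-y}\ge e^{-ws/d}=1-\frac sd\,\varphi(s).
\end{equation}
Let $\Phi(u):=\sin^2(\pi du)/(d\sin^2(\pi u))$ be the Fej\'er kernel, whose integral over any interval of length one equals one. Summing over periods gives
\[
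\|f\|^2=\frac{d\,\Theta\,e^{-2as}}{1-e^{-y}}\;\mathcal I,\qquad \mathcal I:=\int_{-m/d}^{1-m/d}e^{yu}\Phi(u)\,\mathrm du .
\]
Using $1-e^{-y}\ge(1-e^{-Y})(1-e^{-ws/d})$, we obtain
\begin{equation}\label{eq:peak}
\frac{f(s)^2}{\|f\|^2}=\frac{d(1-e^{-y})}{\Theta\,\mathcal I}\ge\vartheta\,\varphi(s),\qquad \vartheta:=\frac{(1-m/d)(1-e^{-Y})}{\mathcal I}.
\end{equation}

\emph{The parameters.} The choice $m=1$, $Y=\ln2$ gives $\mathcal I\le2$, and so $\vartheta\ge1/8$. For $d>64$, let $\zeta:=d^{1/3}$, $m:=\lceil\zeta^2\rceil\le2\zeta^2<d/2$, and $Y:=\ln\zeta$. By convexity, $e^{yu}-1\le\zeta u$ on $[0,1]$. Also, $\Phi(1-u)=\Phi(u)\le\min\{d,(4du^2)^{-1}\}$ on $(0,\frac12]$. Splitting the integral at $1/(2d)$ and $1/2$ yields
\[
\mathcal I-1\le\zeta\int_0^{1-m/d}u\,\Phi(u)\,\mathrm du\le\zeta\Big(\frac1{8d}+\frac{\ln d}{4d}+\frac1{4m}\Big)\le\frac1\zeta ,
\]
where the last step uses $1+6\ln\zeta\le6\zeta$. Thus $\vartheta\ge(1-2/\zeta)(1-1/\zeta)^2\ge1-4/\zeta$. One of the two choices gives $\vartheta\ge\vartheta_d$. Substituting \eqref{eq:tail} and \eqref{eq:peak} into \eqref{eq:shift} completes the proof.
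\end{proof}

The last lemma joins admissible matrices into a switched DAE.

\begin{lem}\label{lem:real}
Let $N_0$ be an integer, let $F_1,\dots,F_{N_0}$ be admissible, and let $s_1,\dots,s_{N_0}>0$ have sum $N_0\tau_d$. If $\rho:=\prod_{i=1}^{N_0}\ell\,|e^{F_is_i}|>1$, then \eqref{eq:hs} has an unbounded solution for some system in $\mathcal C$ with $2N_0$ modes. The vectors $b_q$ can be chosen arbitrarily.
\end{lem}
\begin{proof}
Choose unit vectors $x_i\in\R^d$ with $|e^{F_is_i}x_i|=|e^{F_is_i}|$. On $\R^{d+1}$, define
\[
L_i:=\begin{bmatrix}I_d&\sqrt{\ell^2-1}\,x_i\\0&0\end{bmatrix},\qquad E_i:=L_i,\qquad A_i:=\begin{bmatrix}F_i&0\\0&0\end{bmatrix}L_i+I-L_i .
\]
The matrix $L_i$ is a projector of norm $\ell$ onto $\R^d\times\{0\}$. In the splitting $\operatorname{range}L_i\oplus\ker L_i$, we have $E_i=\operatorname{diag}(I_d,0)$ and $A_i=\operatorname{diag}(F_i,1)$. So this mode satisfies Assumptions~\ref{as:reg} and~\ref{as:lyap} with $\overline p=1$ and $\underline p=1/\kappa$. Its projector is $L_i$ and its flow matrix is $F_i$.

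Let $\Psi_i$ be the linear map given by $L_i$ followed by the flow of mode $i$ for the time $s_i$. The unit vector $u_i:=(x_i,\sqrt{\ell^2-1})/\ell$ satisfies $L_iu_i=\ell\,(x_i,0)$, so $|\Psi_iu_i|=\ell|e^{F_is_i}|$. Orthogonal conjugation of a mode preserves all the constants. We may therefore conjugate modes $2,\dots,N_0$ in turn so that $\Psi_iu_i$ is a positive multiple of $u_{i+1}$. Then $\Psi_{N_0}\cdots\Psi_1u_1=\rho u'$ for some unit vector $u'$.

Let $O$ be the orthogonal reflection that exchanges $u_1$ and $u'$, with $O=I$ if they coincide. Define mode $N_0+i$ as the conjugate of mode $i$ by $O$, with the same dwell time. Then $\Psi_{2N_0}\cdots\Psi_1u_1=\rho^2u_1$.

Visit the $2N_0$ modes cyclically, with switching times $0=t_0<t_1<\cdots$. The sequence $t_k/\tau_d-k$ has period $N_0$ and drops by at most one per step. Its oscillation is therefore at most $N_0-1$. After adding a constant it lies in $[0,N_0-1]$, and it then gives the post-jump values of a timer with $\dot\tau=1/\tau_d$. Hence \eqref{eq:hs} generates this signal.

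Take two solutions with this signal whose initial errors differ by $L_1u_1$. Their difference follows the linear dynamics and is multiplied by $\rho^2$ in each cycle. At least one of them is unbounded.
\end{proof}

\section{Proofs for General Switched DAEs}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:main}}
Let $T:=N_0\tau_d$ and $g(s):=\Gamma(s)e^{-\lambda s}$. Assumption~\ref{as:gen} and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:step}
V_r(L_re^{F_qs}x)\le g(s)V_q(x),\qquad x\in X_q,\quad r\ne q,\quad s\geq 0 .
\end{equation}
Since $\Gamma(s)=\gamma_0+\gamma_1w\int_0^1e^{-wsu/d}\,\mathrm du$, H\"older's inequality shows that $\ln\Gamma$ is convex. It therefore lies below its chord on $[0,T]$. Writing $\hat s:=\min\{s,T\}$, we get $\Gamma(s)\le\Gamma(\hat s)\le\gamma e^{-(\Lambda-\lambda)\hat s}$, and so
\begin{equation}\label{eq:chord}
g(s)\le\gamma\,e^{-\lambda s-(\Lambda-\lambda)\hat s}\le\gamma\,e^{-\Lambda\hat s}.
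\end{equation}

Fix a solution and a point $(t,j)$ of its domain. Let $s_0,\dots,s_j\ge0$ be the lengths of its flow intervals up to $(t,j)$, so that $\sum_{i=0}^js_i=t$. During interval $i$, the timer increases by at most $\min\{s_i/\tau_d,N_0\}=\hat s_i/\tau_d$. The timer starts in $[0,N_0]$ and lies in $[0,N_0-1]$ after each jump. Hence
\begin{equation}\label{eq:timer}
\hat t:=\sum_{i=0}^{j-1}\hat s_i\ge(j-N_0)\tau_d,\qquad
\sum_{i=j-k}^{j-1}\hat s_i\ge[k+1-N_0]_+\tau_d\quad(0\le k<j).
\end{equation}

Let $v_0$ be the initial value of $\sqrt{V_q(z)}$, and let $v_i$ be its value just after jump $i$. Since $\sqrt{V_r}$ is a norm on $X_r$, \eqref{eq:step} gives $v_{i+1}\le\sqrt{g(s_i)}\,v_i+\sqrt\alpha$. Iterating and using \eqref{eq:sand},
\[
\sqrt{\underline p}\,|z(t,j)|\le e^{-\lambda s_j/2}v_j\le\Big(e^{-\lambda s_j}\prod_{i=0}^{j-1}g(s_i)\Big)^{1/2}v_0+\sqrt\alpha\sum_{k=0}^{j-1}\ \prod_{i=j-k}^{j-1}\sqrt{g(s_i)} .
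\]
By \eqref{eq:chord} and \eqref{eq:timer}, the last term is at most $\sqrt{\underline p}\,\nu$. The series defining $\nu$ converges because $\gamma<e^{\Lambda\tau_d}$.

For the first term, note that $\hat t\le t$, $\eta\le\lambda$, and $\Lambda-\eta\ge\mu/\tau_d$. Therefore
\[
\lambda t+(\Lambda-\lambda)\hat t\ \ge\ \eta t+(\Lambda-\eta)\hat t\ \ge\ \eta t+\mu(j-N_0).
\]
The first inequality in \eqref{eq:chord} now gives
\[
e^{-\lambda s_j}\prod_{i=0}^{j-1}g(s_i)\le\gamma^je^{-\eta t-\mu(j-N_0)}\le e^{\mu N_0}e^{-\eta(t+j)} .
\]
Together with $v_0\le\sqrt{\overline p}\,|z(0,0)|$, this proves \eqref{eq:KL}.

It remains to compare with \cite{shenoy}. Substituting \eqref{eq:conv} into \eqref{eq:cond} gives \eqref{eq:new}. Let $\kappa>1$, so that $\Lambda>\lambda$, and let $(\tau_d,\mu,\theta)$ be allowed there. Then $0<\ln\gamma<\mu<\Lambda\tau_d$, and each of the three numbers defining $\eta$ exceeds $\eta_0$. Moreover,
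\[
\sum_{k\ge0}\gamma^{k/2}e^{-\Lambda\tau_d[k+1-N_0]_+/2}<\sum_{k\ge0}\gamma^{k/2}e^{-\mu(k+1-N_0)/2}=\frac{e^{\mu N_0/2}}{e^{\mu/2}-\sqrt\gamma}.
\]
Young's inequality gives $e^\mu-(1+\theta)\gamma\le(1+1/\theta)(e^{\mu/2}-\sqrt\gamma)^2$. Hence $\nu<\nu_0$ when $\alpha>0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:opt}}
Theorem~\ref{thm:main} gives $\tau^*\le\tau^\sharp$. For the lower bounds, rescale time so that $\lambda=1$, and put
\[
T^\sharp:=N_0\tau^\sharp,\qquad C:=N_0\ln\ell^2+(N_0-1)\ln\kappa\geq0,\qquad H:=\ln\big(1+\varphi(T^\sharp)\big)\geq 0 .
\]
By definition, $T^\sharp=C+H$. We also have $H\le\ln(1+d)$. Indeed, $\varphi(T^\sharp)\le d$ if $T^\sharp\ge1$, and otherwise $H\le T^\sharp<1<\ln3$. This proves the second inequality in (b).

Fix $\tau_d>0$, and let $T=N_0\tau_d$. Take the matrix $A_1$ of Example~\ref{ex:planar} and append the diagonal block $-\frac12I_{d-2}$. By \eqref{eq:rot}, this gives admissible matrices $F^\varepsilon$ with $|e^{F^\varepsilon\varepsilon}|^2\to\kappa$ as $\varepsilon\to0$. In Lemma~\ref{lem:real}, use $N_0-1$ copies of $F^\varepsilon$ with dwell time $\varepsilon$, together with the matrix of Lemma~\ref{lem:pulse} with dwell time $s=T-(N_0-1)\varepsilon$. The resulting product $\rho$ satisfies
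\begin{equation}\label{eq:growth}
\liminf_{\varepsilon\to0}\,\ln\rho^2\ge C-T+\ln\big(1+[\vartheta_d-T/d]_+\,\varphi(T)\big).
\end{equation}
Whenever the right side is positive, some system in $\mathcal C$ has an unbounded solution. This is the case for all $T<C$, which completes the proof of (b).

Now let $T<c_dT^\sharp$, so that $\varphi(T)\ge\varphi(T^\sharp)$. By concavity, $\ln(1+\vartheta x)\ge\vartheta\ln(1+x)$ for $\vartheta\in[0,1]$ and $x\ge0$. The right side of \eqref{eq:growth} is therefore at least
\[
C-T+\Big(\vartheta_d-\frac Td\Big)H\ \ge\ \vartheta_dT^\sharp-T\Big(1+\frac{\ln(1+d)}d\Big)>0 .
\]
This proves (a).

For (c), let $N_0=1$. As $\kappa\to\infty$, $\varphi(s)$ increases to $d/s$. Hence $\tau^\sharp$ increases to the root $T_\infty$ of $T=\ln\ell^2+\ln(1+d/T)$. As $d\to\infty$, we have $T_\infty\to\infty$ and $T_\infty=O(\ln d)$, so $T_\infty+\ln T_\infty=\ln(\ell^2d)+o(1)$. It follows that $T_\infty=\ln(\ell^2d)-\ln\ln d+o(1)$. By (a), $c_dT_\infty\le\sup_\kappa\tau^*\le T_\infty$, and $(1-c_d)T_\infty\to0$. \hfill$\blacksquare$

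\section{Proof for the Transmission System}\label{app:grid}
We prove Theorem~\ref{thm:grid} by combining the virial identity of mechanics with reciprocity~\cite{willems}. We also split the impulse response at half time, a device known from the bound of the $L^1$ norm by Hankel singular values~\cite{gcp}.

\emph{Reduction and part (a).} The algebraic equations in \eqref{eq:grid} determine $\delta_a$ and $\omega_a$ uniquely. Eliminating them turns the second equation into
\[
M\dot\omega=-\widetilde D\omega-\widetilde B\delta+Sp_m-\sum_{k\in\mathcal L_{dc}}\chi_k\,p^q_{dc,k}+\text{const}.
\]
Here $\widetilde D:=D+\widehat H^\top K\widehat H\succeq\varrho M$. The Schur complement $\widetilde B:=B_{gg}-B_{ga}B_{aa}^{-1}B_{ag}$ is positive semidefinite, and its kernel is spanned by $\one$. Let $\dot x=\mathcal Ax$ be the homogeneous reduced system, where $x=(\delta,\omega,p_m)$. Its energy satisfies
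\begin{equation}\label{eq:energy}
\mathcal E:=\omega^\top M\omega+\delta^\top\widetilde B\delta+p_m^\top RT_Gp_m,\qquad
\dot{\mathcal E}=-2\omega^\top\widetilde D\omega-2p_m^\top Rp_m .
\end{equation}
Modulo angle shifts, $\mathcal E$ is positive definite. A trajectory with $\omega\equiv0$ and $p_m\equiv0$ has $\widetilde B\delta=0$. By LaSalle's principle, the homogeneous system is exponentially stable modulo angle shifts. In particular, Assumption~\ref{as:reg} holds.

The objects $X_q,F_q,L_q$ do not depend on $q$, so $L_r$ is the identity on $X_q$. A common quadratic Lyapunov function then gives Assumption~\ref{as:gen} with $W_q=0$, $w=\gamma_1=0$, and $\gamma_0=1$. Summing the series for $\nu$ proves (a).

\emph{Integrated energy.} For a bus $k$, let $x^k(t):=e^{\mathcal At}(0,M^{-1}\chi_k,0)$, and let $\mathcal E_k(t)$ be its energy, so that $\mathcal E_k(0)=a_k^2$. In this step, $(\delta,\omega,p_m)$ denotes $x^k$, and $\psi(t):=\int_0^tp_m$. Integrating the governor equation gives
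\begin{equation}\label{eq:gov}
S^\top\delta+R\psi=-RT_Gp_m .
\end{equation}
By exponential stability, $\delta(t)\to\bar\delta\,\one$ for some scalar $\bar\delta$, and then $\psi(t)\to-\bar\delta R^{-1}\one$. Multiply the equation for $M\dot\omega$ by $\one^\top$ and integrate over $[0,\infty)$. Since $\one^\top\chi_k=1$, we find
\[
\bar\delta=\big(\one^\top\widetilde D\one+\one^\top R^{-1}\one\big)^{-1}>0,
\]
which does not depend on $k$.

Define $Z:=\delta^\top M\omega+\frac12\delta^\top\widetilde D\delta+\frac12\psi^\top R\psi$. Using \eqref{eq:gov},
\[
\dot Z=\omega^\top M\omega-\delta^\top\widetilde B\delta+p_m^\top(S^\top\delta+R\psi)=2\omega^\top M\omega-\mathcal E_k .
\]
We have $Z(0)=0$ and $Z(t)\to\bar\delta/2$. By \eqref{eq:energy}, $2\varrho\int_0^\infty\omega^\top M\omega\,dt\le a_k^2$. Therefore
\begin{equation}\label{eq:int}
0\le\int_0^\infty\mathcal E_k\,dt\le\frac{a_k^2}{\varrho}-\frac{\bar\delta}2 .
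\end{equation}

\emph{Impulse responses.} Let $h_{ik}(t):=\chi_i^\top\omega^k(t)$, where $\omega^k$ is the frequency component of $x^k$. Then $\int_0^\infty h_{ik}\,dt=\chi_i^\top\bar\delta\one=\bar\delta$. Consider the symmetric bilinear form
\[
[x,x']:=\omega^\top M\omega'-\delta^\top\widetilde B\delta'-p_m^\top RT_Gp_m' .
\]
Direct substitution gives
\[
[\mathcal Ax,x']=-\omega^\top\widetilde D\omega'-\delta^\top\widetilde B\omega'-\omega^\top\widetilde B\delta'+p_m^\top S^\top\omega'+\omega^\top Sp_m'+p_m^\top Rp_m',
\]
which is symmetric in $x$ and $x'$. Hence $h_{ik}(2t)=[x^i(0),x^k(2t)]=[x^i(t),x^k(t)]$, and so $|h_{ik}(2t)|\le\sqrt{\mathcal E_i(t)\mathcal E_k(t)}$. The Cauchy--Schwarz inequality, \eqref{eq:int}, and $a_i^2+a_k^2\ge2a_ia_k$ now give
\[
\int_0^\infty|h_{ik}|\,dt\le2\Big(\frac{a_i^2}\varrho-\frac{\bar\delta}2\Big)^{1/2}\Big(\frac{a_k^2}\varrho-\frac{\bar\delta}2\Big)^{1/2}\le\frac{2a_ia_k}\varrho-\bar\delta .
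\]
Since $\int_0^\infty h_{ik}\,dt=\bar\delta>0$, the positive and the negative part of $h_{ik}$ each have integral at most $a_ia_k/\varrho$.

\emph{Parts (b) and (c).} Let $\sigma$ be the switching signal, and suppose that the solution starts at the equilibrium of a mode $q_0$. Extend $\sigma$ by $q_0$ to negative times. For every $q$, variation of constants gives
\[
\omega_i(t)-\omega_q^*=\sum_{k\in\mathcal L_{dc}}\int_0^\infty h_{ik}(s)\big(p^q_{dc,k}-p^{\sigma(t-s)}_{dc,k}\big)\,ds .
\]
The factor in parentheses stays in an interval $[-\beta_-,\beta_+]$ with $\beta_\pm\ge0$ and $\beta_-+\beta_+=\Delta p_k$. So the $k$th integral has absolute value at most $\Delta p_k\,a_ia_k/\varrho$. This proves the first bound in \eqref{eq:freq} at all times. The second bound follows from $a_i^2\le1/M_{\min}$. Every other solution with the same signal converges to this one, which proves (b).

In the setting of (c), the reduced system is the scalar equation $M\dot\omega=-D(\omega-\omega_\sigma^*)$, and the extreme values of $\omega_q^*$ differ by $\Delta p/D=\Delta p/(\varrho M)$. Alternate between the two extreme modes with dwell times that tend to infinity. The absolute error just after a switch then tends to $\Delta p/(\varrho M)$. \hfill$\blacksquare$

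\end{document}
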